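# An Exact Integral Test for Nondegeneracy of the Maximum Principle under Integral-type Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Lopes, Fontes and de Pinho proved a nondegenerate maximum principle for state constrained problems with convex velocity sets. They require an integral $m(t)$ of normal velocity increments to satisfy $m(t)\le-\delta t$ for all small $t$. We determine how far this inequality can be relaxed by monotone bounds, for problems with fixed initial state, dynamics measurable in time, and optimal and comparison velocities bounded near $t=0$.

Suppose that $m(t)\le\Psi(t)$ and $\min_{[0,t]}m\le-\delta\Phi(t)$, where $\Phi,\Psi$ are nondecreasing, $\Phi$ is Lipschitz and $\Psi$ is continuous. Suppose also that the dynamics have an integrable Lipschitz rank $k(t)$. Every such problem has a nondegenerate multiplier if and only if
$$\limsup_{t\downarrow0}\frac{\Phi(t)}t>0\qquad\text{and}\qquad\int_0^1\frac{d\Psi(t)+t\,k(t)\,dt}{\Phi(t)}<\infty .$$
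Sufficiency needs no convexity, while the counterexamples are linear and have at most three states. In particular, if $k$ is constant and $m\le0$, it is enough to impose $m(t_i)\le-\delta t_i$ along a given lacunary sequence exactly when $\sum t_i^2/t_{i+1}<\infty$.

*Keywords:* optimal control; maximum principle; state constraints; degeneracy; integral test.
*MSC:* 49K15

## 1. INTRODUCTION

In the maximum principle for state constrained problems, the constraint is represented by a measure (see [1]). When the prescribed initial state lies on the boundary of the constraint, a point mass at the initial time can satisfy the necessary conditions along every admissible process. One would like a multiplier of another kind. An example of Dubovitskii, described in [2], shows that there may be none.

Many constraint qualifications exclude this situation; see [2, 3, 4] and the survey [5]. Some combine an inward pointing velocity with regularity in time, which for a smooth constraint can be as weak as bounded variation [6]. Others allow measurable time dependence and compare an inward velocity with the optimal one [7]. Fontes and Frankowska [8] require an inward velocity only at instants when the optimal velocity points outward. Fusco and Motta [9] impose a pointwise comparison, with a uniform margin, along approximating controls.

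The closest work is that of Lopes, Fontes and de Pinho [10], who integrate the inequality of [7]. Their comparison velocity may point outward, provided that the accumulated displacement is inward, by an amount proportional to $t$, at every small time $t$. This raises three questions. How rarely may the displacement be inward? How far outward may it go in between? Can the inequality be integrated again?

We answer these with one necessary and sufficient test, Theorem 4.1. For a bounded Lipschitz rank and no outward displacement, inward times with $t_{i+1}=t_i^{\beta}$ suffice for $1<\beta<2$ and do not for $\beta\ge2$. If inward displacement of linear size occurs at every scale, outward excursions of size $\Psi(t)$ can be allowed exactly when $\int_0^1\Psi(t)t^{-2}dt<\infty$. No further integration is possible, even of fractional order. To our knowledge, neither direction of the test was known.

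Necessity refers to the class of problems satisfying the given bounds, and not to each problem in it. The counterexamples for a divergent integral use a corner formed by two linear constraints, and coefficients discontinuous in time. We make no such claim for a single smooth constraint.

Section 2 fixes the setting and recalls the condition of [10]. Section 3 presents an example and the simplest case of our result. Section 4 states the general result and its consequences. Section 5 contains the proof, with the lemmas proved in the appendix.

## 2. NECESSARY CONDITIONS AND DEGENERATE MULTIPLIERS

We study the problem

$$(P)\quad\begin{cases}\text{Minimize}& g(x(1))\\ \text{subject to}&\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega(t)\quad\text{a.e. }t\in[0,1],\\ &x(0)=x_0,\quad x(1)\in C,\\ &h(t,x(t))\le0\quad\text{for all }t\in[0,1],\end{cases}$$

with states in $\mathbb R^n$ and controls in $\mathbb R^d$. A control function is a measurable selection of $\Omega$. A *local minimizer* $(\bar x,\bar u)$ is optimal among admissible processes whose trajectories are uniformly close to $\bar x$. We write $\mathbb B$ for the closed unit ball and assume the following for some $\delta'>0$.

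**H1** The graph of $\Omega$, and $f(\cdot,x,\cdot)$ for each $x$, are $\mathcal L\times\mathcal B^d$ measurable.

**H2** For a.e. $t$ and all $u\in\Omega(t)$, the map $f(t,\cdot,u)$ is Lipschitz on $\bar x(t)+\delta'\mathbb B$ with rank $k_f(t,u)$. Here $k_f$ is $\mathcal L\times\mathcal B^d$ measurable and $k_f(\cdot,\bar u(\cdot))$ is integrable.

**H3** The set $C$ is closed and $g$ is Lipschitz near $\bar x(1)$.

**H4** The function $h$ is upper semicontinuous, and Lipschitz in $x$ with a rank $K_h$ independent of $t$.

Let $N_C$ and $\partial$ denote the limiting normal cone and subdifferential. Let $\partial_x^>h(t,x)$ be the convex hull of all limits of gradients $h_x(t_i,x_i)$ with $(t_i,x_i)\to(t,x)$, $h(t_i,x_i)>0$ and $h(t_i,x_i)\to h(t,x)$.

Under H1–H4, the maximum principle [1, Thm. 9.3.1] provides a *multiplier*. This consists of an absolutely continuous $p$, a finite Borel measure $\mu\ge0$, a Borel function $\gamma$ and a scalar $\lambda\ge0$ such that

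$$\mu([0,1])+\|p\|_{L^\infty}+\lambda>0,\tag{1}$$
$$-\dot p(t)\in\operatorname{co}\partial_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},\tag{2}$$
$$-q(1)\in N_C(\bar x(1))+\lambda\,\partial g(\bar x(1)),\tag{3}$$
$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\ \ \mu\text{-a.e.},\qquad\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\},\tag{4}$$
$$q(t)\cdot f(t,\bar x(t),\bar u(t))=\max_{u\in\Omega(t)}q(t)\cdot f(t,\bar x(t),u)\quad\text{a.e.}\tag{5}$$

Here $q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu$. The same theorem applies on an interval $[\alpha,1]$ with a closed initial set $\Gamma$, and then also gives $p(\alpha)\in N_\Gamma(\bar x(\alpha))$.

A multiplier is *nondegenerate* if
$$\mu((0,1])+\|q\|_{L^\infty}+\lambda>0.\tag{6}$$
Otherwise $\lambda=0$, the measure $\mu$ is a positive mass at $0$, and $p\equiv-\mu(\{0\})\gamma(0)$. This requires $h(0,x_0)=0$ and $\partial_x^>h(0,x_0)\ne\emptyset$, so only that case needs attention.

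We say that a constraint qualification *guarantees nondegeneracy* if, in every problem $(P)$, each local minimizer that satisfies it and H1–H4 has a nondegenerate multiplier.

The qualifications below involve a control function $\hat u$, a nonempty bounded set $Z\subset\mathbb R^n$ and positive constants $K_u,\epsilon,\epsilon_1,\delta$. Each one asserts that these objects can be chosen with the stated properties. Two properties recur. The first is that, for a.e. $t\in[0,\epsilon]$ and $u\in\{\bar u(t),\hat u(t)\}$,
$$\|f(t,x_0,u)\|\le K_u,\qquad f(t,\cdot,u)\text{ is Lipschitz on }x_0+\epsilon_1\mathbb B\text{ with rank }k(t).\tag{7}$$
The second is
$$\partial_x^>h(t,x)\subset Z\qquad\text{for }t\in[0,\epsilon],\ x\in x_0+\epsilon_1\mathbb B.\tag{8}$$
Put $\Delta f(t,x)=f(t,x,\hat u(t))-f(t,x,\bar u(t))$ and
$$m(t)=\sup_{\zeta\in Z}\int_0^t\zeta\cdot\Delta f(\tau,x_0)\,d\tau.\tag{9}$$
Under (7), $m$ is Lipschitz on $[0,\epsilon]$ and $m(0)=0$. In this notation, the condition of [10] reads as follows.

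**CQ$_I$:** (7) holds with $k$ constant, (8) holds, and $m(t)\le-\delta t$ for all $t\in[0,\epsilon]$.

It is proved in [10] that CQ$_I$ yields a nondegenerate multiplier when the velocity sets are convex near $(0,x_0)$.

## 3. A CONSTRAINT QUALIFICATION ALONG A SEQUENCE OF TIMES

Fix a sequence $T=\{t_i\}_{i\ge0}$ with $t_0=1$ and $0<t_{i+1}\le t_i/2$. We keep the strict inequality of CQ$_I$ only on $T$.

**CQ$_T$:** (7) holds with $k$ constant, (8) holds, $m\le0$ on $[0,\epsilon]$, and $m(t_i)\le-\delta t_i$ whenever $t_i\le\epsilon$.

Clearly CQ$_I$ implies CQ$_T$. The converse fails, even if one is free to change $\hat u$.

**Example 3.1.** Define $z:[0,1]\to\mathbb R^2$ by $z(0)=0$ and by affine interpolation of
$$z(r)=(r,r),\quad z(4r/3)=(2r,0),\quad z(5r/3)=(0,4r),\quad z(2r)=(2r,2r),$$
for $r=\frac12,\frac14,\dots$ Minimize $x_1(1)+x_2(1)$ subject to
$$\dot x=\dot z(t)u,\qquad u\in[0,1],\qquad x(0)=0,\qquad\max\{-x_1,-x_2\}\le0.$$
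The zero process is optimal. Take $\hat u\equiv1$ and $Z=\operatorname{co}\{(-1,0),(0,-1)\}$. Then $m=-\min\{z_1,z_2\}$, so CQ$_T$ holds with $t_i=2^{-i}$.

The values of $\dot z$ are $(3,-3)$, $(-6,12)$ and $(6,-6)$, so no velocity points into the quadrant. Suppose that some $\hat u$ satisfied CQ$_I$. Write $(a,b)(t)=\int_0^t\dot z\hat u$ and $S=a+b$, so that $S(t)\le6t$. For some $c\in(0,1)$ and all small $t>0$ we would have
$$\min\{a(t),b(t)\}\ge cS(t)>0 .$$
On $[r,2r]$ the function $S$ changes only in the middle third, where it gains what $a$ loses. This is at most $a(4r/3)\le(1-c)S(r)$. Hence, for large $j$,
$$S(2^{-j})\le(2-c)^lS(2^{-j-l})\le6(1-c/2)^l\to0\qquad(l\to\infty),$$
a contradiction. Thus no variation leaves the vertex inside a narrower cone, and a change of time variable cannot restore CQ$_I$ either.

**Theorem 3.2.** *The condition CQ$_T$ guarantees nondegeneracy if and only if*
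$$\sum_{i\ge0}\frac{t_i^2}{t_{i+1}}<\infty .$$

For instance, if $t_{i+1}=t_i^\beta$ for large $i$, with $\beta>1$, the series converges exactly when $\beta<2$. We derive the theorem from the general result at the end of Section 5.

## 4. THE GENERAL RESULT

Fix three functions on $[0,1]$:

- $\Phi$ is nondecreasing and Lipschitz with rank $1$, with $\Phi(0)=0$ and $\Phi>0$ on $(0,1]$;
- $\Psi$ is nondecreasing and continuous, with $\Psi(0)=0$;
- $k$ is nonnegative and integrable.

**CQ$(\Phi,\Psi,k)$:** (7) holds, $\partial_x^>h(0,x_0)\subset Z$, and there is $L\ge0$ such that, for all $t\in(0,\epsilon]$,
$$\partial_x^>h(t,x)\subset Z+L\frac{\Psi(t)}t\,\mathbb B\qquad\text{for }x\in x_0+2K_ut\,\mathbb B,\tag{10}$$
$$m(t)\le\Psi(t),\qquad\min_{0\le s\le t}m(s)\le-\delta\Phi(t).\tag{11}$$

Thus $\Psi$ bounds the outward excursions, and $\Phi$ measures the best inward displacement achieved so far.

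For small $\epsilon$, (8) implies (10) with $L=0$. So CQ$_I$ implies CQ$(t,0,k)$ with $k$ constant. Condition (10) also accommodates curvature. If $h$ is the maximum of finitely many $C^{1,1}$ functions of $x$ and $\Psi(t)\ge t^2$, then (10) holds with $Z$ the convex hull of the active gradients at $x_0$.

**Theorem 4.1.** *The condition CQ$(\Phi,\Psi,k)$ guarantees nondegeneracy if and only if*
$$\limsup_{t\downarrow0}\frac{\Phi(t)}t>0\tag{12}$$
*and*
$$\int_0^1\frac{d\Psi(t)}{\Phi(t)}+\int_0^1\frac{t\,k(t)}{\Phi(t)}\,dt<\infty.\tag{13}$$
*If either condition fails, there is a problem with a global minimizer that satisfies H1–H4, CQ$(\Phi,\Psi,k)$ and (8), and has only degenerate multipliers. In this problem $n\le3$, the dynamics and cost are linear, $\Omega$ is a fixed compact interval, $C=\mathbb R^n$, and $h$ is the maximum of at most two linear functions of $x$.*

**Corollary 4.2.**

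*(i) For each integrable $k\ge0$, CQ$(t,\Psi,k)$ guarantees nondegeneracy if and only if $\int_0^1\Psi(t)t^{-2}dt<\infty$.*

*(ii) Let $\ell,\ell'\in[1,\infty]$ be conjugate exponents. Then CQ$(\Phi,0,k)$ guarantees nondegeneracy for every nonnegative $k\in L^\ell$ if and only if (12) holds and $t/\Phi(t)\in L^{\ell'}$.*

*(iii) There is a linear problem with a global minimizer that satisfies H1–H4, (7) with $k=0$, and (8), has only degenerate multipliers, and has the following property. For every $\rho>1$ there is $\delta_\rho>0$ such that, for all small $t$ and all $\zeta\in Z$,*
$$\int_0^t(t-\tau)^{\rho-1}\,\zeta\cdot\Delta f(\tau,x_0)\,d\tau\le-\delta_\rho t^\rho .$$

Part (i) with $\Psi=0$ contains the theorem of [10], without convexity and with an integrable Lipschitz rank. For $\ell=1$, part (ii) requires $\Phi(t)\ge ct$ for some $c>0$. So a linear rate is exactly what is needed when the rank is only known to be integrable. The inequality in (iii) becomes that of CQ$_I$ at $\rho=1$.

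## 5. PROOF OF THE MAIN RESULT

For sufficiency we use $\hat u$ with a decreasing weight in $[\frac12,1]$. Lowering the weight by $\nu$ when the displacement is inward by $\Phi$ leaves a permanent inward margin $\nu\Phi$. The errors to be absorbed accumulate at the rate $d\Psi+tk\,dt$, so (13) says that a finite total decrease is enough. For necessity we construct a system in which these losses cannot be avoided.

Several ingredients are borrowed. The auxiliary problems on $[\alpha_i,1]$, the mean value argument and the passage to the limit follow [7, 10]. The use of Lyapunov's theorem in place of convexity is classical. Inward solutions of linearized systems are used to prove normality in [11, 12]. Velocities alternating between two directions at a corner are a known source of counterexamples, both for nondegeneracy [3] and for distance estimates [13].

For $j\ge0$ let $r_j=2^{-j}\Phi(1)$. Choose any points $s_j$ with $\Phi(s_j)=r_j$ and $s_0=1$, and put $I_j=(s_{j+1},s_j]$. Then $s_j\downarrow0$, the length of $I_j$ is at least $r_{j+1}$, and $r_j/2\le\Phi\le r_j$ on $I_j$.

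**Lemma 5.1.** *Let $G$ be continuous and nondecreasing, with $G(0)=0$. Then $\int_0^1dG/\Phi<\infty$ if and only if $\sum_jG(s_j)/r_j<\infty$.*

### 5.1. Sufficiency

Assume (12), (13) and CQ$(\Phi,\Psi,k)$. Reduce $\epsilon$ so that $2K_u\epsilon<\epsilon_1$ and $\int_0^\epsilon k\le\frac12$. Set
$$R(t)=\int_0^t\tau k(\tau)\,d\tau,\qquad G=\Psi+R,\qquad M=1+16K_uL+20K_u,$$
$$\nu_j=\frac{MG(s_j)+r_j^2}{\delta\,r_{j+1}} .$$
By Lemma 5.1 there is $J$ with $s_J\le\epsilon$ and $\sum_{j\ge J}\nu_j\le\frac12$. For $j\ge J$, (11) gives $t_j^*\in(0,s_{j+1}]$ with $m(t_j^*)\le-\delta r_{j+1}$. Define the weight
$$\theta=\tfrac12+\sum_{j\ge J}\nu_j\,\mathbf 1_{[0,t_j^*]} .$$
It is nonincreasing, with values in $[\frac12,1]$. For $j\ge J$, $t\in I_j$ and $\zeta\in Z$,
$$\begin{aligned}\int_0^t\theta(\tau)\,\zeta\cdot\Delta f(\tau,x_0)\,d\tau&\le\tfrac12m(t)+\sum_{l\ge J}\nu_l\,m(\min\{t,t_l^*\})\\&\le\Psi(t)-MG(s_j)-r_j^2 .\end{aligned}\tag{14}$$
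Here we used $m(t_j^*)\le-\delta r_{j+1}$ in the term $l=j$, and $m\le\Psi(t)$ on $[0,t]$ in all the others.

By (11) and (12) there are $c>0$ and points $\alpha_i\downarrow0$ in $(0,s_J]$ with $m(\alpha_i)\le-c\alpha_i$. The vectors
$$v_i=\frac1{\alpha_i}\int_0^{\alpha_i}\theta(\tau)\Delta f(\tau,x_0)\,d\tau$$
are bounded, so we may assume that $v_i\to v$. Replacing $\theta$ by its limit $\theta(0+)\ge\frac12$ changes $v_i$ by $o(1)$. Therefore
$$\zeta\cdot v\le-c/2\qquad\text{for all }\zeta\in Z.\tag{15}$$

We next realize the weight by ordinary controls. Let $K_Z=1+\sup_{\zeta\in Z}\|\zeta\|$. Divide each $I_j$, $j\ge J$, into finitely many intervals, open on the left and closed on the right, of length at most
$$\min\{s_{j+1},\ r_j^2/(4K_uK_Z)\}.$$
Call these intervals *cells*, and arrange that every $\alpha_i$ is the right endpoint of a cell. Let $t^+$ be the right endpoint of the cell containing $t$. For $t\in I_j$ we have $t^+\le\min\{2t,s_j\}$.

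Let $F(t)=(1,\,tk(t),\,\Delta f(t,x_0))$. By Lyapunov's convexity theorem (see [14]), each cell $Q$ has a measurable subset over which the integral of $F$ equals $\int_Q\theta F$. Bisect this subset repeatedly by the same theorem, and take increasing unions for nondyadic parameters. We obtain measurable sets $E_\sigma\subset(0,s_J]$, increasing with $\sigma\in[0,1]$, such that $E_0=\emptyset$ and
$$\int_{E_\sigma\cap Q}F\,dt=\sigma\int_Q\theta F\,dt\qquad\text{for every cell }Q.\tag{16}$$
Let $u^\sigma$ equal $\hat u$ on $E_\sigma$ and $\bar u$ elsewhere, and let $x^\sigma$ be its trajectory from $x_0$.

**Lemma 5.2.** *The trajectories $x^\sigma$ exist on $[0,s_J]$, with $x^0=\bar x$ and $\|x^\sigma(t)-x_0\|\le2K_ut$. For $0\le\sigma'\le\sigma\le1$ and $D=E_\sigma\setminus E_{\sigma'}$,*
$$\|x^\sigma(t)-x^{\sigma'}(t)\|\le16K_u(\sigma-\sigma')\,t,\tag{17}$$
$$\Big\|x^\sigma(t)-x^{\sigma'}(t)-\int_{D\cap[0,t]}\Delta f(\tau,x_0)\,d\tau\Big\|\le20K_u(\sigma-\sigma')R(t^+).\tag{18}$$

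**Lemma 5.3.** *We have $h(t,x^\sigma(t))\le0$ for all $t\in[0,s_J]$ and $\sigma\in[0,1]$.*

By (17), the set $\Gamma_i=\{x^\sigma(\alpha_i):0\le\sigma\le1\}$ is compact. Put $\varepsilon_i=20K_u\int_0^{\alpha_i}k$, so that $\varepsilon_i\to0$.

**Lemma 5.4.** *For large $i$, every $\eta\in N_{\Gamma_i}(\bar x(\alpha_i))$ satisfies $\eta\cdot v_i\le\varepsilon_i\|\eta\|$.*

Let $(P_i)$ be problem $(P)$ posed on $[\alpha_i,1]$, with the initial condition $x(\alpha_i)\in\Gamma_i$. By Lemma 5.3, every admissible process of $(P_i)$ extends to one of $(P)$. The added arc lies within $4K_u\alpha_i$ of $\bar x$. Hence, for large $i$, the restriction of $(\bar x,\bar u)$ is a local minimizer of $(P_i)$.

The maximum principle and Lemma 5.4 give a multiplier $(p_i,\mu_i,\gamma_i,\lambda_i)$ on $[\alpha_i,1]$ with
$$p_i(\alpha_i)\cdot v_i\le\varepsilon_i\|p_i(\alpha_i)\|.\tag{19}$$
On $[0,\alpha_i)$, extend $p_i$ by the constant $p_i(\alpha_i)$ and $\mu_i$ by zero. Normalize so that $\mu_i([0,1])+\|p_i\|_{L^\infty}+\lambda_i=1$. Then
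$$\|q_i(t)\|\le1+K_h,\qquad\|\dot p_i(t)\|\le(1+K_h)\,k_f(t,\bar u(t)).$$
Along a subsequence, $\lambda_i\to\lambda$, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, and $\mu_i\to\mu$ weakly\*. The normalization is preserved, which gives (1).

The set $\{t:h(t,\bar x(t))=0\}$ is closed. On it, $t\mapsto\partial_x^>h(t,\bar x(t))$ is bounded and has convex values and closed graph. By [1, Prop. 9.2.1], along a further subsequence $\gamma_i\mu_i\to\gamma\mu$ weakly\*, with (4) satisfied.

It follows that $q_i(t)\to q(t)$ at $t=1$ and at every $t\in(0,1)$ that is not an atom of $\mu$. So (3) and (5) pass to the limit. For a.e. $t\ge\alpha_i$, the distance from $-\dot p_i(t)$ to the compact convex set in (2) is at most $k_f(t,\bar u(t))\|q_i(t)-q(t)\|$. Mazur's lemma then gives (2).

Finally, (19) yields $p(0)\cdot v\le0$. If the limiting multiplier were degenerate, we would have $p(0)=-\mu(\{0\})\gamma(0)$ with $\mu(\{0\})>0$ and $\gamma(0)\in Z$. By (15) this gives $p(0)\cdot v>0$, a contradiction. Hence (6) holds.

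### 5.2. Necessity of (12)

This step adapts Dubovitskii's example. Suppose that $\Phi(t)/t\to0$, and let
$$w(t)=\sup\{\Phi(s)/s:\ 0<s\le\min\{2t,1\}\}.$$
This function is continuous, positive and nondecreasing on $(0,1]$, and $w(0+)=0$. Minimize $y(1)$ subject to
$$\dot a=w(t)u,\qquad\dot y=u,\qquad u\in[-1,1],\qquad a(0)=y(0)=0,\qquad -a\le0 .$$
For an admissible process and $t>0$ we have $0\le a(t)\le tw(t)$. Since $1/w$ is nonincreasing, integration by parts gives
$$y(1)-y(t)=\int_t^1\frac{\dot a}{w}\,d\tau\ge-\frac{a(t)}{w(t)}\ge-t .$$
Letting $t\downarrow0$ shows that the zero process is optimal.

Take $\hat u\equiv1$ and $Z=\{(-1,0)\}$. Then (7) and (8) hold, and
$$m(t)=-\int_0^tw\le-\tfrac t2\,w(t/2)\le-\tfrac12\Phi(t).$$
So CQ$(\Phi,\Psi,k)$ holds.

Every multiplier has $q(t)=(\mu([t,1]),-\lambda)$ for $t<1$. Condition (5) forces $w(t)\mu([t,1])=\lambda$ a.e. Letting $t\downarrow0$ gives $\lambda=0$, and then $\mu((0,1])=0$. Thus (6) fails.

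### 5.3. Necessity of (13)

Suppose that (12) holds and (13) fails. On $I_j$ we have $\Phi(t)/t\le2r_{j+1}/s_{j+1}$, so
$$c_0:=\limsup_{j\to\infty}r_j/s_j\in(0,1].$$
Define
$$\kappa=\frac{c_0}{2+2\|k\|_{L^1}},\qquad e_j=\min\Big\{1,\frac{\Psi(s_{j+1})}{r_{j+1}}\Big\},\qquad\Lambda(t)=1+\int_t^1\frac{k(\tau)}{\Phi(\tau)}\,d\tau .$$

We modify the path of Example 3.1. Fix $j$, write $r=r_{j+1}$, and let
$$s_j'=s_{j+1}+r/3,\qquad s_j''=s_j-r/3,\qquad B_j=[s_j',s_j''].$$
The interval $B_j$ has length at least $r/3$. On $B_j$ put
$$\Lambda_j(t)=\min\{\Lambda(t),\Lambda(s_j'+r/3)\},\qquad w_j=\Lambda_j\Big/\int_{B_j}\Lambda_j .$$
Since $\Lambda$ is nonincreasing, $\Lambda_j$ equals its maximum on $[s_j',s_j'+r/3]$. Hence $0<w_j\le3/r$.

Let $z=(z_1,z_2)$ take the values
$$z(s_{j+1})=(r,r),\quad z(s_j')=\big((2+e_j)r,\,-e_jr\big),\quad z(s_j'')=(0,4r),\quad z(s_j)=(2r,2r).$$
Let $z$ be affine on $[s_{j+1},s_j']$ and on $[s_j'',s_j]$, and let
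$$\dot z=r\,w_j(t)\,\big(-(2+e_j),\ 4+e_j\big)\qquad\text{on }B_j .$$
With $z(0)=0$, this defines a Lipschitz path on $[0,1]$ such that $\dot z_1\neq0$ a.e. The sum $z_1+z_2$ is constant on each of the two outer pieces of $I_j$.

Consider the problem

$$(P_E)\quad\begin{cases}\text{Minimize}&-y(1)\\ \text{subject to}&\dot a=\dot z_1(t)\,u,\\ &\dot b=\dot z_2(t)\,u-\kappa k(t)\,y,\\ &\dot y=u,\qquad u\in[0,1],\\ &a(0)=b(0)=y(0)=0,\\ &\max\{-a(t),-b(t)\}\le0\quad\text{for all }t\in[0,1].\end{cases}$$

**Lemma 5.5.** *The zero process is the only admissible process of $(P_E)$.*

The zero process is therefore a global minimizer. Take $\hat u\equiv1$ and $Z=\operatorname{co}\{(-1,0,0),(0,-1,0)\}$. Then H1–H4, (7) and (8) hold, and $m=-\min\{z_1,z_2\}$. In particular,
$$m(s_j)=-r_j,\qquad m(t)\le e_jr_{j+1}\le\Psi(t)\quad\text{for }t\in I_j.\tag{20}$$
For $t\in I_j$ we also have $m(s_{j+1})\le-\Phi(t)/2$. Hence CQ$(\Phi,\Psi,k)$ holds with $\delta=\frac12$ and $L=0$.

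Take any multiplier, and write $q=(q_a,q_b,q_y)$ and $N=\mu((0,1])$. By (2)–(4), $q_a$ and $q_b$ are nonnegative and nonincreasing. Moreover, for $0<t<1$,
$$q_a(t)+q_b(t)=\mu([t,1]),\qquad q_y(t)=\lambda-\kappa\int_t^1kq_b\,d\tau\ge\lambda-\frac{c_0}2N .$$
Condition (5) says that $q_a\dot z_1+q_b\dot z_2+q_y\le0$ a.e. Average this inequality over $[0,s_j]$. The limits of $q_a$ and $q_b$ at $0+$ have sum $N$, the function $\dot z$ is bounded, and $z(s_j)=(r_j,r_j)$. We obtain
$$N\frac{r_j}{s_j}+\lambda-\frac{c_0}2N\le o(1)\qquad(j\to\infty).$$
Thus $\lambda+c_0N/2\le0$. So $\lambda=N=0$ and $q=0$ on $(0,1]$, and the multiplier is degenerate. This proves Theorem 4.1. ∎

### 5.4. The consequences

**Proof of Theorem 3.2.** Suppose that the series converges and CQ$_T$ holds. Put
$$\Phi(t)=-c\min\{m(s):0\le s\le\min\{t,\epsilon\}\},$$
with $c>0$ so small that $\Phi$ has Lipschitz rank $1$. Then CQ$(\Phi,0,k)$ holds with $k$ constant. For large $i$ we have $\Phi(t_i)\ge c\delta t_i$, and hence
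$$\int_{t_{i+1}}^{t_i}\frac{t\,dt}{\Phi(t)}\le\frac{t_i^2}{c\delta\,t_{i+1}} .$$
So (12) and (13) hold, and Theorem 4.1 applies.

Suppose now that the series diverges. Let $\phi_i$ be the integer power of $2$ in $(t_i/4,t_i/2]$. These numbers decrease strictly. Let $\Phi(t_i)=\phi_i$, with $\Phi$ constant on $[t_{i+1},t_i/2]$ and affine on $[t_i/2,t_i]$. Then $\Phi$ has Lipschitz rank $1$, satisfies (12), and
$$\int_{t_{i+1}}^{t_i/2}\frac{t\,dt}{\Phi(t)}\ge\frac{t_i^2}{4t_{i+1}}-t_{i+1}.$$
Since $\sum t_i<\infty$, condition (13) fails for $\Psi=0$ and $k=1$. Construct $(P_E)$, choosing $s_j=t_i$ whenever $r_j=\phi_i$. By (20), $m\le0$ and $m(t_i)\le-t_i/4$. So CQ$_T$ holds, and every multiplier is degenerate. ∎

**Proof of Corollary 4.2.** Part (i) follows from the identity $\int_0^1d\Psi(t)/t=\Psi(1)+\int_0^1\Psi(t)t^{-2}dt$. Part (ii) follows from Hölder's inequality and its converse.

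For (iii), take $(P_E)$ with $\Phi(t)=t$, $\Psi(t)=t/(1-\log t)$ and $k=0$. Then (13) fails and $s_j=r_j=2^{-j}$. Given $t$, choose $s_j\in(t/4,t/2]$. Since $m$ is Lipschitz and $m(s_j)=-s_j$, we have $m\le-t/8$ on $[s_j-ct,s_j]$ for a fixed $c\in(0,\frac14)$. On the rest of $[0,t]$ we have $m\le\Psi(t)$. By Fubini's theorem, the integral in (iii) is at most
$$(\rho-1)\int_0^t(t-\tau)^{\rho-2}m(\tau)\,d\tau\le t^{\rho-1}\Psi(t)-c_\rho t^\rho$$
for some $c_\rho>0$. Since $\Psi(t)=o(t)$, the assertion follows. ∎

## References

[1] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[2] A. V. Arutyunov, S. M. Aseev, Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints, *SIAM J. Control Optim.* 35 (1997) 930–952.

[3] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

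[4] F. Rampazzo, R. B. Vinter, Degenerate optimal control problems with state constraints, *SIAM J. Control Optim.* 39 (2000) 989–1007.

[5] A. V. Arutyunov, D. Karamzin, A survey on regularity conditions for state-constrained optimal control problems and the non-degenerate maximum principle, *J. Optim. Theory Appl.* 184 (2020) 697–723.

[6] M. Palladino, R. B. Vinter, Regularity of the Hamiltonian along optimal trajectories, *SIAM J. Control Optim.* 53 (2015); arXiv:1912.11863.

[7] M. M. A. Ferreira, F. A. C. C. Fontes, R. B. Vinter, Nondegenerate necessary conditions for nonconvex optimal control problems with state constraints, *J. Math. Anal. Appl.* 233 (1999) 116–129.

[8] F. A. C. C. Fontes, H. Frankowska, Normality and nondegeneracy for optimal control problems with state constraints, *J. Optim. Theory Appl.* 166 (2015) 115–136.

[9] G. Fusco, M. Motta, Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints, *SIAM J. Control Optim.* 60 (2022); arXiv:2102.01467.

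[10] S. O. Lopes, F. A. C. C. Fontes, M. d. R. de Pinho, An integral-type constraint qualification to guarantee nondegeneracy of the maximum principle for optimal control problems with state constraints, *Systems Control Lett.* 62 (2013) 686–692.

[11] P. Bettiol, H. Frankowska, Normality of the maximum principle for nonconvex constrained Bolza problems, *J. Differential Equations* 243 (2007) 256–269.

[12] H. Frankowska, D. Tonon, Inward pointing trajectories, normality of the maximum principle and the non occurrence of the Lavrentieff phenomenon in optimal control under state constraints, *J. Convex Anal.* 20 (2013) 1147–1180.

[13] P. Bettiol, A. Bressan, R. B. Vinter, On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples, *SIAM J. Control Optim.* 48 (2010) 4664–4679.

[14] P. R. Halmos, The range of a vector measure, *Bull. Amer. Math. Soc.* 54 (1948) 416–421.

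[15] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

## Appendix A. Proof of Lemmas

**Proof of Lemma 5.1.** By Tonelli's theorem,
$$\sum_j\frac{G(s_j)}{r_j}=\int_0^1\sum_{j:\,s_j\ge t}\frac1{r_j}\,dG(t).$$
For $t\in I_l$, both the inner sum and $1/\Phi(t)$ lie in $[1/r_l,2/r_l]$. ∎

**Proof of Lemma 5.2.** While a solution remains in $x_0+\epsilon_1\mathbb B$, (7) and Gronwall's inequality give $\|x^\sigma(t)-x_0\|\le e^{1/2}K_ut\le2K_ut$. Since $2K_u\epsilon<\epsilon_1$, the solution exists and is unique on $[0,s_J]$. In particular $x^0=\bar x$.

Write $\rho=\sigma-\sigma'$ and $X=x^\sigma-x^{\sigma'}$. Summing (16) over the cells up to $t^+$ gives
$$\int_{D\cap[0,t]}d\tau\le2\rho t,\qquad\int_{D\cap[0,t]}\tau k(\tau)\,d\tau\le\rho R(t^+)\le\rho t .$$
Almost everywhere,
$$\dot X=\big[f(t,x^\sigma,u^\sigma)-f(t,x^{\sigma'},u^\sigma)\big]+\mathbf 1_D\,\Delta f(t,x^{\sigma'}).$$
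The bracket has norm at most $k\|X\|$. Also,
$$\|\Delta f(t,x_0)\|\le2K_u,\qquad\|\Delta f(t,x^{\sigma'})-\Delta f(t,x_0)\|\le4K_u\,tk(t).$$
Therefore $\|X(t)\|\le8K_u\rho t+\int_0^tk\|X\|$, and Gronwall's inequality gives (17). The left side of (18) is then at most
$$\int_0^tk\|X\|\,d\tau+4K_u\rho R(t^+)\le20K_u\rho R(t^+).\qquad∎$$

**Proof of Lemma 5.3.** The case $t=0$ is clear. Let $t\in I_j$ lie in the cell $Q$. By (16), the earlier cells contribute nothing to the following difference, so
$$\Big\|\int_{E_\sigma\cap[0,t]}\Delta f(\tau,x_0)\,d\tau-\sigma\int_0^t\theta\,\Delta f(\tau,x_0)\,d\tau\Big\|\le4K_u\sigma|Q|\le\frac{\sigma r_j^2}{K_Z}.$$
Let $\xi\in\partial_x^>h(t,x)$ for some $x\in x_0+2K_ut\,\mathbb B$. Combining the last estimate with (10), (14), (17) and (18), we get
$$\xi\cdot(x^\sigma(t)-\bar x(t))\le\sigma\big[\Psi(t)-MG(s_j)+20K_uR(s_j)+16K_uL\Psi(t)\big]\le0.\tag{A.1}$$

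Suppose that $h(t,x^\sigma(t))>0$. The segment from $\bar x(t)$ to $x^\sigma(t)$ lies in $x_0+2K_ut\,\mathbb B$. Let $x'$ be its last point at which $h(t,\cdot)=0$. Lebourg's mean value theorem [15] gives a point $x$ strictly between $x'$ and $x^\sigma(t)$, and $\xi\in\operatorname{co}\partial_xh(t,x)$, such that
$$\xi\cdot(x^\sigma(t)-x')=h(t,x^\sigma(t))>0 .$$
Since $h(t,x)>0$, we have $\xi\in\partial_x^>h(t,x)$. But $x^\sigma(t)-x'$ is a positive multiple of $x^\sigma(t)-\bar x(t)$, which contradicts (A.1). ∎

**Proof of Lemma 5.4.** We have $\alpha_i^+=\alpha_i$ and $R(\alpha_i)\le\alpha_i\int_0^{\alpha_i}k$. So (16) and (18) give, for $\sigma'\le\sigma$,
$$\|x^\sigma(\alpha_i)-x^{\sigma'}(\alpha_i)-(\sigma-\sigma')\alpha_iv_i\|\le(\sigma-\sigma')\alpha_i\varepsilon_i.\tag{A.2}$$
By (15), $v\ne0$. For large $i$ we therefore have $\|v_i\|>\varepsilon_i$, and so $x^1(\alpha_i)\ne\bar x(\alpha_i)$. Hence all points of $\Gamma_i$ near $\bar x(\alpha_i)$ have the form $x^{\sigma'}(\alpha_i)$ with $\sigma'<1$.

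If $\eta$ is a proximal normal to $\Gamma_i$ at such a point, then by (17)
$$\eta\cdot\big(x^\sigma(\alpha_i)-x^{\sigma'}(\alpha_i)\big)\le O\big((\sigma-\sigma')^2\big).$$
Divide by $(\sigma-\sigma')\alpha_i$, use (A.2) and let $\sigma\downarrow\sigma'$. This gives $\eta\cdot v_i\le\varepsilon_i\|\eta\|$. Limiting normals are limits of such vectors, so they satisfy the same inequality. ∎

**Proof of Lemma 5.5.** Take an admissible process. Then $a,b,y\ge0$. Put
$$S=a+b,\qquad P_j=\frac{S(s_j)}{2r_j},\qquad\eta_j=\int_{B_j}w_ju\,dt\in[0,1].$$
By the construction of $z$,
$$\dot S=2r_{j+1}w_ju-\kappa ky\ \text{ on }B_j,\qquad\dot S=-\kappa ky\ \text{ on }I_j\setminus B_j.\tag{A.3}$$
Hence $S(s_j)\le\sum_{l\ge j}2r_{l+1}=2r_j$, so $0\le P_j\le1$.

Across $B_j$ the state $a$ decreases by $(2+e_j)r_{j+1}\eta_j$. Both state constraints hold, so
$$(2+e_j)r_{j+1}\eta_j\le a(s_j')\le S(s_j')\le S(s_{j+1}).$$
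Equivalently,
$$P_{j+1}-\eta_j\ge\tfrac12e_j\eta_j\ge0.\tag{A.4}$$
Integrating (A.3) over $I_j$, and using $\Phi\ge r_j/2$ there, we obtain
$$\begin{aligned}P_{j+1}-P_j&=\tfrac12(P_{j+1}-\eta_j)+\frac{\kappa}{2r_j}\int_{I_j}ky\,dt\\&\ge\tfrac14e_j\eta_j+\frac\kappa4\int_{I_j}\frac{ky}{\Phi}\,dt .\end{aligned}\tag{A.5}$$
So $P_j$ is nondecreasing in $j$ and tends to a limit $P\le1$. By (A.4) and the first line of (A.5), $\eta_j\to P$ as well. Summing (A.5) gives
$$\sum_je_j\eta_j+\kappa\int_0^1\frac{ky}{\Phi}\,dt\le4.\tag{A.6}$$

Suppose that $P>0$. Then $\eta_j\ge P/2$ for large $j$, so $\sum e_j<\infty$. Consequently $\sum\Psi(s_j)/r_j<\infty$, and Lemma 5.1 shows that the first integral in (13) is finite.

For the second integral, the definition of $w_j$, Tonelli's theorem and (A.6) give
$$\sum_j\eta_j\int_{B_j}\Lambda_j=\sum_j\int_{B_j}u\Lambda_j\le\int_0^1u\Lambda=y(1)+\int_0^1\frac{ky}\Phi<\infty .$$
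Hence $\sum_j\int_{B_j}\Lambda_j<\infty$.

We have $\Lambda=\Lambda_j$ on $[s_j'+r_{j+1}/3,\,s_j'']$. The rest of $I_j$ has measure $r_{j+1}$, and $\Lambda\le\Lambda(s_{j+1})$ there. These remaining parts contribute at most
$$\sum_jr_j\Lambda(s_j)=\sum_jr_j+\int_0^1\frac{k(t)}{\Phi(t)}\sum_{j:\,s_j\le t}r_j\,dt\le2+2\|k\|_{L^1},$$
because $\sum_{j:\,s_j\le t}r_j\le2\Phi(t)$. Therefore
$$1+\int_0^1\frac{t\,k(t)}{\Phi(t)}\,dt=\int_0^1\Lambda\,dt<\infty .$$
So (13) holds, contrary to the assumption of Section 5.3.

It follows that $P=0$. Then every $P_j$ vanishes, and by (A.4) so does every $\eta_j$. By (A.3), $\dot S\le0$ a.e. Since $S(0)=0$ and $a,b\ge0$, we get $a=b=0$. Finally $\dot z_1u=\dot a=0$ and $\dot z_1\ne0$ a.e., so $u=0$ a.e. and $y=0$. ∎
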